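\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{re}{Remark}
\newcommand{\Cp}{\mathrm{Cap}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\ep}{\varepsilon}
\newcommand{\1}{\mathbf 1}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf BEST ATTAINABLE INTERMEDIATE EFFICIENCY}
\centerline{\large\bf AND THE CAPACITY OF HEAVY-TAILED ALTERNATIVES}

\begin{quotation}
\noindent{\bf Abstract.}
We find the largest intermediate (Kallenberg) efficiency, with respect to the Neyman-Pearson test, that a test for uniformity can guarantee over a class of local alternatives. It is determined by the Shannon capacity of the class. The class is arbitrary, apart from conditions on two moments of the log-likelihood ratio which allow densities that are not square integrable. Under a stronger moment condition, efficiency 1 is attainable if and only if the Hellinger entropy of the class is negligible compared with the logarithm of the level. Under that condition, and for levels $n^{-c+o(1)}$, we express the best efficiency against monotone, $k$-monotone and completely monotone contaminations through the capacity of a Gaussian channel. It lies strictly between 0 and 1, and we find its explicit asymptotics as $c\to0$.
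\end{quotation}

\section{Introduction and testing problem}\label{S1}

This paper concerns testing uniformity when the alternatives approach the null distribution and the level tends to 0 subexponentially. We ask how close a test which does not know the alternative can come to the Neyman-Pearson (NP) test, which does. Closeness is measured by the intermediate efficiency of Kallenberg \cite{Kal}, a limiting ratio of sample sizes (see also Inglot et al. \cite{ILC}).

Inglot \cite{Ing} proved that the Kolmogorov-Smirnov test has efficiency 0 with respect to the NP test if the contaminating density is of order $t^{-r}$ near 0, with $r\in[1/2,1)$. This raises the question of how much of such a loss is unavoidable. Roughly, our answer is as follows. The NP test needs a sample whose Kullback-Leibler information equals $\log(1/\alpha)$. The best test for a class of alternatives needs
$$\log(1/\alpha)+\mbox{the Shannon capacity of the class}.$$
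This holds for all classes satisfying the moment conditions (\ref{reg}) (Theorem \ref{T1}), and it leads to a criterion for the existence of a fully efficient test (Theorem \ref{T2}). We then evaluate the capacity for shape restricted contaminations at polynomially small levels (Theorem \ref{T3}). There the loss is finite but cannot be removed, and it is already forced by the borderline exponent $r=1/2$.

Earlier work on the intermediate efficiency deals with particular tests. Inglot and Ledwina \cite{IL} showed that data-driven Neyman tests have efficiency 1 for a large set of alternatives, and \'Cmiel et al. \cite{CIL} studied weighted statistics. For fixed error probabilities, Acharya et al. \cite{AJOS} proved that a sample of order $n\sqrt{\log n}$ is necessary and sufficient to match, against all monotone distributions, the NP test with $n$ observations. Wei et al. \cite{WWG} found the corresponding rate in a Gaussian model. These two results give orders of magnitude, whereas an efficiency requires the exact constant. Capacity is known to equal the minimax redundancy of coding (see Haussler \cite{Hau}), and a similar duality describes the best guaranteed {\it expected} logarithm of an e-variable (Gr\"unwald et al. \cite{GHK}). To pass from expectations to levels and powers, for a whole class at once, we adapt the smoothing method of Liu et al. \cite{LHV}.\\

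Let $X_1,X_2,\dots$ be independent with a density $p$ on $(0,1)$. We write $P_p$ and $E_p$ for probability and expectation, and $P_0,E_0$ when $p\equiv1$. We test
$$H_0:p\equiv1$$
at levels $\alpha_n$ such that $L=L_n=\log(1/\alpha_n)\to\infty$ and $L/n\to0$. A test is a family of possibly randomized rules of level $\alpha_n$, one for each $n$ and each sample size $N$. Our main example is the contamination model
\begin{equation}\label{cont}
p_\theta(t)=1-\theta+\theta f(t),\quad t\in(0,1),
\end{equation}
where $f$ is a density. Put $\chi(z)=z\log z-z+1$ and
$$K(p)=\int_0^1p\log p=\int_0^1\chi(p),\qquad V(p)=\int_0^1p\log^2p,\qquad \Lambda_p=\prod_ip(X_i).$$
For every $y$ the power of the NP test lies between $P_p(\log\Lambda_p>L)$ and $P_p(\log\Lambda_p>L-y)+e^{-y}$. Suppose that $V(p)\le CK(p)<\infty$ and that this power, for $n$ observations, stays away from 0 and 1. Then the Chebyshev inequality gives
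\begin{equation}\label{loc}
nK(p)=L+O(\sqrt L).
\end{equation}

Section \ref{S2} treats arbitrary classes and Section \ref{S3} shape restricted ones. The proofs occupy Sections \ref{S4} -- \ref{S7}. Throughout, $C$ denotes positive constants which may change from line to line, $\|\cdot\|$ is the norm of $L_2(0,\infty)$, and $K(p,q)=\int p\log(p/q)$. We write $\sim$ if a ratio tends to 1 and $\asymp$ if it stays between positive constants.

\section{General case}\label{S2}

Call a sequence of nonempty classes $\cP_n$ of densities {\it regular} if
\begin{equation}\label{reg}
nK(p)=L+o(L)\quad\mbox{and}\quad nV(p)=o(L^2),\quad\mbox{uniformly in }p\in\cP_n.
\end{equation}
The second condition gives a law of large numbers for the NP statistic. The first then says that the NP test needs about $n$ observations. No smoothness, convexity or compactness is assumed.

For $\beta\in(0,1)$ let $N_n^*=N_n^*(\beta)$ be the smallest sample size for which some test of level $\alpha_n$ has power at least $\beta$ against every $p\in\cP_n$. Thus $n/N_n^*$ is the best efficiency that can be guaranteed on $\cP_n$.

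By a prior we always mean a probability $\pi$ with finite support. Let $I_N(\pi)$ be the mutual information between $p$, drawn from $\pi$, and a sample of size $N$ from $p$. The capacity of $\cP_n$ is $\Cp_N=\sup_\pi I_N(\pi)$, the supremum being over priors on $\cP_n$. With $\min\emptyset=\infty$, set
$$M_n=\min\{N:\;NL/n\ge L+\Cp_N\}.$$

\begin{thm}\label{T1}
For every regular sequence of classes and every $\beta\in(0,1)$
$$\lim_{n\to\infty}\left(\frac n{N_n^*(\beta)}-\frac n{M_n}\right)=0.$$
\end{thm}

In particular, the best efficiency asymptotically does not depend on the power. Let $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Denote by $\mathcal N_n(\ep)$ the least number of $d_H$-balls of radius $\ep\sqrt{L/n}$, with centres in $\cP_n$, which cover $\cP_n$.

\begin{thm}\label{T2}
Let $\cP_n$ be regular and let $V(p)\le CK(p)$ for all $n$ and $p\in\cP_n$. Then $N_n^*/n\to1$ if and only if $\log\mathcal N_n(\ep)=o(L)$ for every $\ep>0$.
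\end{thm}

\section{Shape restricted case}\label{S3}

Fix $k\in\{1,2,\dots,\infty\}$. For $t\ge0$ put $\kappa(t)=(1-t)^{k-1}\1_{[0,1)}(t)$ if $k<\infty$, and $\kappa(t)=e^{-t}$ if $k=\infty$. Let $\cF_k$ consist of the densities on $(0,1)$ of the form
\begin{equation}\label{mix}
f(t)=\int\kappa(t/s)\,G(ds),
\end{equation}
where $G$ is a measure on the scales $s\in(0,\infty]$. Then $\cF_1$ is the class of nonincreasing densities, and $\cF_2$ that of convex nonincreasing ones. In general we get restrictions of $k$-monotone, or completely monotone, functions on $(0,\infty)$ (Williamson \cite{Wil}). Every $\cF_k$ contains the densities $(1-r)t^{-r}$, $0<r<1$.

A {\it path} is a sequence $p_{\theta_n}$ of the form (\ref{cont}), with a fixed $f\not\equiv1$ and $\theta_n\to0$, such that the power of the NP test with $n$ observations stays away from 0 and 1, and
\begin{equation}\label{adm}
V(p_\theta)\le CK(p_\theta)<\infty\quad\mbox{for small }\theta,
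\end{equation}
with $C$ depending on $f$. Condition (\ref{adm}) holds for all alternatives of \cite{Ing}, square integrable or not. This follows from Lemmas 3 and 5 there, since $-\int\log p\le CK(p)$ when $p\ge1/2$. Given a test and a path, let $N_n$ be, as in \cite{Ing}, the smallest sample size from which on the power of the test under $p_{\theta_n}$ is at least that of the NP test with $n$ observations.

We now describe the limiting channel. A {\it signal} is a random element $h$ of $L_2(0,\infty)$ with finitely many values. Put $\|h\|_*^2=E\|h\|^2$. Let $I(h)$ be the mutual information between $h$ and the process $dY=h\,dt+dW$, where $W$ is an independent Brownian motion. Define
$$e_u(t)=\frac{e^{u/2}\kappa(e^ut)}{\|\kappa\|},\qquad \cK_T=\left\{\int e_u\,\nu(du):\;\nu\ge0\mbox{ a finite measure on }[0,T]\right\},$$
$$\Gamma_T(x)=\frac1T\sup\{I(h):\;h\in\cK_T,\;\|h\|_*^2\le2xT\}.$$
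The inner product $\rho(u)=\langle e_{u/2},e_{-u/2}\rangle=\langle e_{v+u},e_v\rangle$ equals $1/\cosh(u/2)$ for $k=\infty$. For $k<\infty$ the substitution $w=1-2t\cosh(u/2)+t^2$ gives
\begin{equation}\label{rho}
\rho(u)=\int_0^1\left(1+\frac{\sinh^2(u/2)}w\right)^{-1/2}(k-\tfrac12)w^{k-3/2}dw.
\end{equation}
So $\rho$ is positive, decreases in $|u|$, and $\rho(u)\le2e^{-|u|/2}$.

\begin{pro}\label{P1}
The limit $\Gamma(x)=\lim_{T\to\infty}\Gamma_T(x)$ exists for all $x\ge0$. It is concave and nondecreasing, $0\le\Gamma(x)\le x$, and $\Gamma(x)/x\to0$ as $x\to\infty$.
\end{pro}

\begin{pro}\label{P2}
As $x\to0$ we have $x-\Gamma(x)\sim2\mu_kx^2$, where
\begin{equation}\label{mu}
\mu_k=\min_{a>0}\frac1{a^2}\int_{-\infty}^\infty\big(e^{a\rho(u)}-1\big)du.
\end{equation}
\end{pro}

Hence the convex function $x-\Gamma(x)$ increases strictly from 0 to $\infty$. For $c>0$ let $x_c$ be the unique solution of $x=c+\Gamma(x)$, and set
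$$\cE_k(c)=\frac c{x_c}=\frac c{c+\Gamma(x_c)}.$$

\begin{thm}\label{T3}
Suppose that $\log(1/\alpha_n)/\log n\to c\in(0,\infty)$.

{\rm(i)} There is a test such that $\liminf_n n/N_n\ge\cE_k(c)$ for every path with $f\in\cF_k$.

{\rm(ii)} For every test and every $\ep>0$ there is a path, with $f\in\cF_k$ and $f(t)\asymp t^{-1/2}$ near $0$, such that $\liminf_n n/N_n\le\cE_k(c)+\ep$.

{\rm(iii)} The function $\cE_k$ is continuous and nondecreasing, with values in $(0,1)$. It tends to $1$ as $c\to\infty$, and $\cE_k(c)\sim\sqrt{2\mu_kc}$ as $c\to0$.
\end{thm}

\begin{re}
The densities in (ii) belong to the class studied in \cite{Ing}, with $r=1/2$. So no test is fully efficient on that class at polynomial levels, even if $f$ is known to be completely monotone. By (i), admitting heavier tails which obey (\ref{adm}) costs nothing more.
\end{re}

\begin{re}
The optimal tests come from the minimax theorem and depend on the levels. We do not give them, or $\Gamma$, in closed form. Fixed levels are outside our setting, but formally putting $c\asymp1/\log n$ in (iii) gives the order found in \cite{AJOS}.
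\end{re}

\noindent{\bf Example.} For $k=1$ we have $\rho(u)=e^{-|u|/2}$, and for $k=2$ we have $\rho(u)=(3e^{-|u|/2}-e^{-3|u|/2})/2$. Numerically, $\sqrt{2\mu_k}$ is about $2.67$, $3.32$ and $3.70$ for $k=1,2,\infty$.

\section{Proofs of Theorems \ref{T1} and \ref{T2}}\label{S4}

\subsection{Raising the power}

The main step is that a small power can be made close to 1, on the whole class, at a negligible cost in the level.

\begin{pro}\label{P3}
Let $\cP_n$ be regular, $N=O(n)$ and $\delta,\eta\in(0,1)$. For sufficiently large $n$ the following holds. If a test $\varphi$ based on $N$ observations has level $a$ and power at least $\delta$ on $\cP_n$, then some test based on $N$ observations has level $ae^{\eta L}$ and power at least $1-\eta$ on $\cP_n$.
\end{pro}

Fix $\ep\in(0,1)$. For a function $g$ on $(0,1)^N$ let $R_pg(x)$ be the expected value of $g$ after each coordinate of $x$, independently and with probability $\ep$, has been replaced by a new observation from $p$. Write $R_0$ when $p\equiv1$. We use the reverse hypercontractive inequality of Mossel et al. \cite{MOS}.\\

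\noindent{\bf Theorem A.} {\it Let $r<r'<1$ be nonzero and $1-\ep\le(1-r')/(1-r)$. Then for bounded $g\ge0$}
$$\big(E_p(R_pg)^r\big)^{1/r}\ge\big(E_pg^{r'}\big)^{1/r'}.$$

\noindent(The statement for positive functions on finite product spaces extends to this one by step function approximation and monotone convergence.)\\

\noindent{\bf Proof of Proposition \ref{P3}.} Choose $\ep$, independent of $n$, so that $\ep NK(p)\le\eta L/4$ on $\cP_n$. Theorem A with $r'=-r=\ep/2$ gives $E_p(R_p\varphi)^{-\ep/2}\le1/E_p\varphi^{\ep/2}\le1/\delta$. Thus, with $\gamma=(\eta\delta)^{2/\ep}$,
$$P_p(R_p\varphi\ge\gamma)\ge1-\eta.$$
It remains to remove the dependence of $R_p$ on $p$. The replacement mechanisms defining $R_p$ and $R_0$ have likelihood ratio $\Lambda=\prod p(Y_i)$, the product being over the new observations. Under the first mechanism, $\log\Lambda$ has mean $\ep NK(p)$ and variance at most $NV(p)=o(L^2)$. So for large $n$ it exceeds $\eta L/2$ with probability at most $\gamma/2$, uniformly in $p$. Consequently, for every $x$ and every $p\in\cP_n$,
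$$R_p\varphi(x)\le e^{\eta L/2}R_0\varphi(x)+\gamma/2.$$
The test which rejects when $R_0\varphi\ge(\gamma/2)e^{-\eta L/2}$ therefore has power at least $1-\eta$ on $\cP_n$. Since $E_0R_0\varphi\le a$, its size is at most $(2/\gamma)e^{\eta L/2}a\le ae^{\eta L}$.\hfill$\Box$

\subsection{Proof of Theorem \ref{T1}}

Let $N=O(n)$ and $\Delta_N=NL/n-\Cp_N$. For a prior $\pi$ put $\ell=\log\int\Lambda_p\,d\pi$, and let $P,E$ refer to the joint law of $p$ and the sample. The divergence of the mixture from the null law is
$$D_N(\pi)=E\ell=N\int K(p)\,d\pi-I_N(\pi).$$
Hence $\inf_\pi D_N(\pi)=\Delta_N+o(L)$.

Suppose that $N\ge N_n^*(\beta)$. For any $\eta\in(0,1)$ and large $n$, Proposition \ref{P3} gives a test of level $e^{-(1-\eta)L}$ and power at least $1-\eta$. By the data processing inequality, $D_N(\pi)\ge(1-\eta)^2L-\log2$ for all $\pi$. So
\begin{equation}\label{conv}
N\ge N_n^*(\beta)\quad\mbox{implies}\quad\Delta_N\ge L-o(L).
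\end{equation}

Conversely, suppose that $\Delta_N\ge(1+3\eta)L$ for a fixed $\eta>0$. Then $E\ell\ge(1+2\eta)L$ for all $\pi$ and large $n$. The Markov inequality gives $P(\ell-\log\Lambda_p>y)\le e^{-y}$, and $E\log^2\Lambda_p\le CL^2$ by (\ref{reg}). Hence $E(\ell^+)^2\le CL^2$, and by the Cauchy-Schwarz inequality $P(\ell>(1+\eta)L)\ge\eta^2/C$.

So for each prior there is a test of level $e^{-(1+\eta)L}$ with average power at least $\eta^2/C$. Tests of a given level form a convex weak$^*$ compact subset of $L_\infty$, and the average power is affine in both arguments and weak$^*$ continuous in the test. By the minimax theorem, one test of this level has power at least $\eta^2/C$ on all of $\cP_n$. Proposition \ref{P3} now shows that, for large $n$,
\begin{equation}\label{dir}
\Delta_N\ge(1+3\eta)L\quad\mbox{implies}\quad N\ge N_n^*(\beta).
\end{equation}

The increments $I_{N+1}(\pi)-I_N(\pi)$ are nonnegative. They equal $I_1(\pi)$ minus the mutual information between $X_{N+1}$ and $(X_1,\dots,X_N)$, so they do not increase. Thus $\Cp_N/N$ is nonincreasing and $\Delta_N/N$ is nondecreasing.

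Let $0<\lambda<\lambda'$ and let $n$ be large. If $M_n\le\lambda n$, then $\Delta_{\lceil\lambda'n\rceil}\ge(\lambda'/\lambda)L$, and $N_n^*\le\lceil\lambda'n\rceil$ by (\ref{dir}). If $N_n^*\le\lambda n$, then $\Delta_{\lceil\lambda n\rceil}\ge L-o(L)$ by (\ref{conv}), so $\Delta_{\lceil\lambda'n\rceil}\ge L$ and $M_n\le\lceil\lambda'n\rceil$. Since $M_n\ge n$, the theorem follows.\hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}

For $N\ge n$ we have $\Cp_n\le\Cp_N\le(N/n)\Cp_n$. By Theorem \ref{T1}, $N_n^*/n\to1$ is therefore equivalent to $\Cp_n=o(L)$. We compare capacity with entropy by the methods of Haussler and Opper \cite{HO} and Yang and Barron \cite{YB}.

If the entropy condition fails, there are $\ep>0$ and $0<\delta\le\ep^2/2$ such that, for infinitely many $n$, $\cP_n$ contains $m=\lfloor e^{\delta L}\rfloor$ densities at mutual distances at least $\ep\sqrt{L/n}$. For the uniform prior on them, the Jensen inequality gives
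$$I_n(\pi)=\log m-E\log\sum_q\frac{\Lambda_q}{\Lambda_p}\ge\log m-2\log E\sum_q\sqrt{\frac{\Lambda_q}{\Lambda_p}}\ge\log m-2\log(1+me^{-\ep^2L/2}).$$
So $\Cp_n\ge\delta L-O(1)$ for these $n$.

Now assume the entropy condition. Let $\ep<1/2$, $p,q\in\cP_n$ and $d_H^2(p,q)\le\ep^2L/n$. Put $q'=(1-\ep)q+\ep$. By convexity $d_H^2(q,q')\le\ep d_H^2(q,1)\le\ep K(q)$, so $d_H^2(p,q')\le C\ep L/n$. We split the integral $K(p,q')=\int q'\chi(p/q')$. Where $p/q'\le\ep^{-2}$ we use $\chi(z)\le C(1+\log^+z)(\sqrt z-1)^2$. Elsewhere $p>1/\ep$, and the integrand is at most $2p\log p$. Thus
$$K(p,q')\le C\log(1/\ep)\,d_H^2(p,q')+\frac{2V(p)}{\log(1/\ep)}\le\frac{CL}{n\log(1/\ep)}.$$
Mutual information is at most the largest divergence of the laws of the sample from any fixed law. Take for the latter the uniform mixture of the product densities built from $q'$, with $q$ running over the centres of a covering. We get $\Cp_n\le\log\mathcal N_n(\ep)+CL/\log(1/\ep)$, and $\ep$ is arbitrary.\hfill$\Box$

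\section{Proof of Theorem \ref{T3}}\label{S5}

We use the following standard properties of $I(h)$.
\begin{itemize}
\item[(a)] $D(h)=\frac12\|h\|_*^2-I(h)\ge0$ is the divergence of the law of $Y$ from that of $W$.
\item[(b)] $I(h)$ is concave in the law of $h$, and $I(ah)\ge I(h)$ for constants $a\ge1$.
\item[(c)] $I(h\1_Q)\le I(h)\le I(h\1_Q)+I(h\1_{Q^c})$, with equality on the right if the two parts are independent.
\item[(d)] If $h$ lies in a fixed subspace of dimension $m$, then $I(h)\le\frac m2\log(1+\|h\|_*^2/m)$.
\end{itemize}
We also have, for $h=\int e_u\,\nu(du)\in\cK_b$ and $b\ge1$,
\begin{equation}\label{pt}
\sqrt t\,e_u(t)\le Ce^{-|u+\log t|/2},\qquad\nu(\mathbb R)\le C\sqrt b\,\|h\|.
\end{equation}
The second bound follows from $\|h\|^2\ge\rho(1)\sum_i\nu([i,i+1))^2$. The next three propositions are proved in Section \ref{S6}. The first is a version of the Wasserstein continuity of entropy (cf. Polyanskiy and Wu \cite{PW}).

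\begin{pro}\label{P4}
For signals $h,h'$ on one probability space,
$$|I(h)-I(h')|\le2\max\{\|h\|_*,\|h'\|_*\}\,\|h-h'\|_*.$$
\end{pro}

Put $b'=b+2\sqrt b$ and $\ep_b=\sqrt b\,e^{-\sqrt b/2}$. The {\it concatenation} $H_m\in\cK_{mb'}$ of $h_1,\dots,h_m\in\cK_b$ is obtained by translating the measure $\nu$ of $h_j$ by $(j-1)b'+\sqrt b$ and adding the results.

\begin{pro}\label{P5}
For large $b$ we have $\|H_m\|=(1+O(\ep_b))(\sum_j\|h_j\|^2)^{1/2}$. If the $h_j$ are independent copies of a signal $h$, then $I(H_m)=mI(h)+O(\ep_b)\,m\|h\|_*^2$. The implied constants depend only on $k$.
\end{pro}

In the rest of this section
$$T=\log n,\quad N=\lceil\lambda n\rceil,\quad x=\lambda c,\quad d=\log^2T,\quad t_0=e^{3d}/N,\quad t_1=e^{-3d},$$
where $\lambda>0$ is fixed. With a density (\ref{cont}) we associate the function $g=\sqrt N\theta f$.

\begin{pro}\label{P6}
Consider densities $p$ of the form (\ref{cont}) with $f$ nonincreasing, $NK(p)\le CT$ and $N\theta^2\le CT^{5/4}$. For large $n$, and uniformly in such $p$ and in priors $\pi$ on them,
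\begin{gather}
g(t)\le T/\sqrt t\quad\mbox{for }e^d/N\le t<1,\label{r1}\\
N\int_Q\chi(p)=\tfrac12\|g\1_Q\|^2+o(T)\quad\mbox{for intervals }Q\subset[e^d/N,e^{-d}],\label{r2}\\
I_N(\pi)=I(g\1_{(t_0,t_1]})+o(T).\label{r3}
\end{gather}
\end{pro}

\noindent{\bf Proof of (i).} Let $\cP_n$ consist of the densities (\ref{cont}) with $f\in\cF_k$ and
$$|nK(p)-L|\le L^{3/4},\qquad nV(p)\le L^{3/2},\qquad n\theta^2\le L^{5/4}.$$
These classes are regular. By (\ref{loc}), (\ref{adm}) and the Pinsker inequality $2K(p_\theta)\ge\theta^2(\int|f-1|)^2$, every path with $f\in\cF_k$ eventually lies in them.

For $p\in\cP_n$ extend $g$ to $(0,\infty)$ by (\ref{mix}). Let $s_0=e^{2d}/N$, $s_1=e^{-2d}$, and let $h\in\cK_T$ be the part of $g$ with scales in $[s_0,s_1]$. Take $s\in\{s_0,s_1\}$. A part of $g$ with all scales at least $s$ is bounded by $Cg(s/2)$. A part with all scales at most $s$ is bounded by $g(s)e^{1-t/s}$ for $t>s$. By (\ref{r1}), the norm of the former on $(0,se^{-d}]$ and that of the latter on $(se^d,\infty)$ tend to 0 uniformly.

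It follows that $\|(g-h)\1_{(t_0,t_1]}\|\to0$, and that the norm of $h$ outside $[e^d/N,e^{-d}]$ tends to 0. Since $0\le h\le g$, (\ref{r2}) gives $\|h\|^2\le2xT+o(T)$. By (\ref{r3}), Proposition \ref{P4}, (c) and Proposition \ref{P1}, uniformly in $\pi$,
$$I_N(\pi)\le I(h)+o(T)\le T\,\Gamma(x)+o(T).$$
Thus $\Delta_N\ge T(x-\Gamma(x))-o(T)$, which eventually exceeds $L$ if $\lambda>1/\cE_k(c)$. Theorem \ref{T1} yields $\limsup N_n^*(\beta)/n\le1/\cE_k(c)$ for each $\beta$, and hence also for some sequence $\beta_n\to1$. For larger samples apply the corresponding test to the first $N_n^*(\beta_n)$ observations. Along any path $\beta_n$ eventually exceeds the NP power, which proves (i).\\

\noindent{\bf Proof of (ii).} Let $\lambda<1/\cE_k(c)$ and choose $\eta>0$ with $x-\Gamma(x)<c-3\eta$. By Proposition \ref{P1} and (b), for each large $b$ there is a signal $h\in\cK_b$ with
$$\|h\|_*^2=2xb',\qquad I(h)>b'(\Gamma(x)-\eta).$$
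By Proposition \ref{P4} we may add a small multiple of $e_0$ and renormalize. So we assume that the finite set $\mathcal B$ of values of $h$ does not contain 0. We take $b$ so large that $\ep_bx/\eta$ is smaller than a constant, depending only on $k$, required below.

For $\omega\in\mathcal B^{\mathbb N}$ let $H_m$ be the concatenation of the first $m$ terms of $\omega$, let $H=\lim H_m$, and let $f_\omega=H/\int_0^1H\in\cF_k$. The following estimates are uniform in $\omega$. By (\ref{pt}), $H(t)\le Ct^{-1/2}$. For small $t$ one of the translated measures is carried by $[\log(1/2t)-2b',\log(1/2t)]$, so $H(t)\ge t^{-1/2}/C$. Since $z\log^2z\le C\chi(z)$ for $z\le2$, we get
$$V(p_\theta)\le CK(p_\theta)+C\int_0^{C\theta^2}(\theta/\sqrt t)^{3/2}dt\le CK(p_\theta)+C\theta^2\le CK(p_\theta),$$
the last step by the Pinsker inequality. The NP power is continuous in $\theta$, equals $\alpha_n$ at $\theta=0$ and tends to 1 at $\theta=1/2$. So for large $n$ there is $\theta_n(\omega)$ at which it equals $1/2$. By (\ref{loc}), $n\theta_n^2(\omega)\le CT$.

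Fix any finite initial segment of $\omega$. Let $\cP_n$ now consist of the densities built from $f_\omega$ and $\theta_n(\omega)$, with $\omega$ extending this segment. These classes are regular, and Proposition \ref{P6} applies to them. We claim that
\begin{equation}\label{claim}
N<N_n^*(1/4)\quad\mbox{for all large }n.
\end{equation}

Put $m=\lfloor T/b'\rfloor$ and write $g=\sigma H$, where $\sigma$ depends on $n$ and $\omega$. By (\ref{r2}) and the lower bound on $H$, $\sigma$ is bounded. Hence $|p(t)-1|\le C/\sqrt{Nt}$. As $\chi(z)\le C\min\{|z-1|^2,|z-1|^{3/2}\}$, the complement of $(t_0,t_1]$ contributes $O(d)$ to $NK(p)$. Also $\|H\1_{(t_0,t_1]}-H_m\|^2=O(d)$ by (\ref{pt}). Since $NK(p)\sim xT$, (\ref{r2}) gives
$$\|g\1_{(t_0,t_1]}-\sigma H_m\|=o(\sqrt T),\qquad\sigma\|H_m\|\sim\sqrt{2xT}.$$

Let $\pi$ be the prior under which the terms of $\omega$ after the initial segment, up to the $m$th, are independent copies of $h$, and the later terms are fixed. Replacing the initial segment by further independent copies changes $H_m$ by $O(1)$ in norm. By Proposition \ref{P5} and the law of large numbers,
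$$\|\sigma H_m-H_m\|_*\le O(\ep_b)\sqrt{xT}+o(\sqrt T).$$
So (\ref{r3}) and Propositions \ref{P4} and \ref{P5} show that, by the choice of $b$,
$$I_N(\pi)\ge mI(h)-O(\ep_b)\,xT-o(T)\ge T(\Gamma(x)-2\eta)$$
for large $n$. Then $\Delta_N\le(c-\eta)T+o(T)$, and (\ref{conv}) proves (\ref{claim}).

Now take any test. By (\ref{claim}), for each initial segment there are an arbitrarily large $n$ and an extension $\omega$ for which, at $\theta_n=\theta_n(\omega)$, the test with $N$ observations has power below $1/4$. The map $\omega\mapsto f_\omega\in L_1$ is continuous in the product topology. So, with these $n$ and $\theta_n$, the power stays below $1/4$ and the NP power stays in $(1/3,2/3)$ for all extensions of a sufficiently long initial segment of $\omega$.

Repeating this step, we obtain one $\omega$ and infinitely many $n$ with $N_n>\lambda n$. For the remaining $n$ take $\theta_n=\theta_n(\omega)$. This is a path with $\liminf n/N_n\le1/\lambda$, and (ii) follows.\\

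\noindent{\bf Proof of (iii).} We have $\cE_k(c)=1-\Gamma(x_c)/x_c$, and $x_c$ increases continuously from 0 to $\infty$. Propositions \ref{P1} and \ref{P2} give $0<\Gamma(y)<y$ for $y>0$, and $c\sim2\mu_kx_c^2$ as $c\to0$. By concavity $\Gamma(y)/y$ is nonincreasing, and it tends to 0 at infinity. All assertions follow.\hfill$\Box$

\section{Proofs of Propositions \ref{P1}, \ref{P4}, \ref{P5} and \ref{P6}}\label{S6}

\subsection{Proof of Proposition \ref{P4}}

By sufficiency we may observe $h+\xi$ or $h'+\xi$, where $\xi$ is a standard normal vector in the span of all values of $h$ and $h'$. The function $\ell(y)=\log E\exp(\langle h,y\rangle-\|h\|^2/2)$ is convex, $Ee^{\ell(\xi)}=1$, and $\nabla\ell(h+\xi)=E(h\,|\,h+\xi)$. By the variational formula for divergence and by convexity,
$$D(h')\ge E\ell(h'+\xi)\ge E\ell(h+\xi)+E\langle\nabla\ell(h+\xi),h'-h\rangle\ge D(h)-\|h\|_*\|h-h'\|_*.$$
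Exchange $h$ with $h'$ and use (a).\hfill$\Box$

\subsection{Proof of Proposition \ref{P5}}

Translation of $\nu$ acts on $L_2(0,\infty)$ as a unitary dilation, so it preserves norms and $I$. Keep the name $h_j$ for the translated function. Put $Q_j=[e^{-jb'},e^{-(j-1)b'})$ and $r_j=h_j\1_{Q_j^c}$. By (\ref{pt}), with $w=-\log t$,
$$\sqrt t\,r_j(t)\le C\ep_b\|h_j\|\big(e^{-|w-jb'|/2}+e^{-|w-(j-1)b'|/2}\big).$$
The Gram matrix of the functions $e^{-|w-jb'|/2}$ in $L_2(dw)$ has bounded row sums. Hence $\|r_j\|\le C\ep_b\|h_j\|$ and $\|\sum r_j\|^2\le C\ep_b^2\sum\|h_j\|^2$. The functions $h_j-r_j$ have disjoint supports, which gives the first assertion. In the independent case their informations add up, by (c). Apply Proposition \ref{P4} to their sum and to each of them.\hfill$\Box$

\subsection{Proof of Proposition \ref{P1}}

By (a) and (b), $\Gamma_T$ is concave and nondecreasing with $0\le\Gamma_T(x)\le x$. So it is Lipschitz with constant 1. Proposition \ref{P5} with $m=\lfloor T/b'\rfloor$ therefore gives, for large $b$,
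\begin{equation}\label{sup}
\liminf_{T\to\infty}\Gamma_T(x)\ge I(h)/b'-C\ep_bx\quad\mbox{if }h\in\cK_b\mbox{ and }\|h\|_*^2\le2xb'.
\end{equation}
In particular $\liminf_T\Gamma_T(x)\ge(b/b')\Gamma_b(x)-C\ep_bx$. Taking the upper limit in $b$ shows that $\Gamma(x)$ exists.

For $\delta\in(0,1)$ let $h^\delta$ be obtained by averaging $h\in\cK_T$ over the cells $(e^{j\delta},e^{(j+1)\delta}]$. Monotonicity gives $h^\delta(t)\ge h(e^\delta t)$, so $\|h-h^\delta\|^2=\|h\|^2-\|h^\delta\|^2\le\delta\|h\|^2$. By (\ref{pt}), the norm of $h$ outside $[e^{-2T},e^T]$ is $o(\|h\|)$. At most $3T/\delta+2$ cells meet this interval. Proposition \ref{P4} and (d) give
$$\Gamma(x)\le4\sqrt\delta\,x+\frac3{2\delta}\log(1+x),$$
and so $\Gamma(x)/x\to0$ as $x\to\infty$.\hfill$\Box$

\subsection{Proof of Proposition \ref{P6}}

Let $z\ge1$ be the average of $p$ over $(0,t]$. By the Jensen inequality $t\chi(z)\le K(p)\le CT/N$. Hence, for $t\ge e^d/N$,
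\begin{equation}\label{near}
-\theta\le p(t)-1\le z-1\le C\sqrt{T/(Nt)}\le T^{-3}.
\end{equation}
Since $g=\sqrt N(p-1)+\sqrt N\theta$ and $N\theta^2e^{-d}\to0$, this proves (\ref{r1}) and (\ref{r2}). We prove (\ref{r3}) in four steps.

{\it Step 1. Grouping.} Let $\delta=T^{-1/2}$. Let $p^\delta$ be obtained by averaging $p$ over the cells $(t_0e^{j\delta},t_0e^{(j+1)\delta}]\cap(0,1)$, $j\in\mathbb Z$. The function $\chi_\theta(z)=(1-\theta)\chi(z/(1-\theta))$ is nonnegative and increasing on $[1-\theta,\infty)$, and it differs from $z\log z$ by an affine function. As $p^\delta(t)\ge p(e^\delta t)$ for $t<e^{-\delta}$,
\begin{equation}\label{bin}
K(p,p^\delta)=\int\chi_\theta(p)-\int\chi_\theta(p^\delta)\le\delta\int\chi_\theta(p)\le\delta(K(p)+\theta^2)\le CT^{3/4}/N.
\end{equation}
Given the cells to which the observations belong, their positions carry information at most $N\max_pK(p,p^\delta)$. So passing to the cell counts reduces $I_N(\pi)$ by $O(T^{3/4})$.

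{\it Step 2. The smallest observations.} We show that the counts in the cells below $t_0$ have total entropy $o(T)$. For any $\gamma>0$, a nonnegative integer variable with mean $m$ has entropy at most $\gamma m-\log(1-e^{-\gamma})$. There are $O(d/\delta)$ cells meeting $[1/N,t_0]$. By (\ref{near}) their counts have means at most $2e^{3d}$, so they contribute $O(d^2/\delta)$.

Number the lower cells downwards by $i=1,2,\dots$, and let $m_i$ be their mean counts. The inequality $zy\le\chi(z)+e^y$ gives
$$\sum_ii\delta m_i\le N\int_0^{1/N}p(t)\log\frac e{Nt}\,dt\le2NK(p)+2N\int_0^{1/N}\sqrt{\frac e{Nt}}\,dt\le CT.$$
Taking $\gamma=iT^{-3/4}$ for the $i$th cell, we see that these cells contribute $O(T^{3/4})$.

Let $q$ equal $p^\delta$ on $(t_0,1)$ and the average of $p$ on $(0,t_0]$, and let $\bar\pi$ be the induced prior on $q$. The counts above $t_0$ have the same law under $p$ and $q$, and they are sufficient for $q$. Thus $I_N(\pi)=I_N(\bar\pi)+o(T)$.

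{\it Step 3. Gaussian approximation.} We apply the theorem of Koml\'os et al. \cite{KMT}.\\

\noindent{\bf Theorem B.} {\it For each $N$ the uniform empirical process $U_N$ and a Brownian bridge $B$ can be defined on one probability space so that, with an absolute constant $C$,}
$$Pr\big(\sqrt N\sup_t|U_N(t)-B(t)|>C\log N+y\big)\le Ce^{-y/C},\quad y>0.$$

The density $q$ is nonincreasing, $|q-1|\le T^{-3}$ by (\ref{near}), and $NK(q)\le CT$. Put $v=\sqrt N(\log q-\int\log q)$ on $(0,1)$ and $v=0$ elsewhere. By the Taylor formula, both $NK(q)$ and $-N\int\log q$ equal $\|v\|^2/2+O(T^{-2})$. Under the null hypothesis, the log-likelihood ratios of $q$ in the sampling model and of $v$ in the Gaussian model are
$$\int v\,dU_N+N\int\log q\qquad\mbox{and}\qquad\int v\,dB-\|v\|^2/2.$$
The total variation of $v$ on $(0,1)$ is at most $C\sqrt NT^{-3}$. Integrate by parts and use Theorem B with $y=T^2$. Outside an event $\Omega_0$ of probability at most $Ce^{-T^2/C}$, the two expressions differ by at most $C/T$, for all $q$ simultaneously.

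The same then holds for the log-likelihood ratios $\ell$ and $\ell'$ of the two mixtures. We have $D_N(\bar\pi)=E_0\ell e^\ell$ and $D(v)=E_0\ell'e^{\ell'}$. Outside $\Omega_0$ the integrands differ by at most $CT^{-1}(1+|\ell'|)e^{\ell'}$, whose expectation is at most $CT^{-1}(2+D(v))=O(1)$. On $\Omega_0$ both integrals tend to 0, by the H\"older inequality, because $|y|e^y\le1+e^{3y/2}$ and $E_0e^{2\ell},E_0e^{2\ell'}\le e^{CT}$. So $D_N(\bar\pi)=D(v)+O(1)$, and $I_N(\bar\pi)=I(v)+O(1)$.

{\it Step 4. Restriction to $(t_0,t_1]$.} The part of $v$ outside $(t_0,t_1]$ lies in a fixed subspace of dimension $O(d/\delta)$. By (c) and (d), $I(v)=I(v\1_{(t_0,t_1]})+o(T)$. Finally, (\ref{near}) and (\ref{bin}) give $\|(v-g)\1_{(t_0,t_1]}\|^2=O(T^{3/4})$, and Proposition \ref{P4} completes the proof.\hfill$\Box$

\section{Proof of Proposition \ref{P2}}\label{S7}

We match a sparse prior with an additive statistic, as in the minimax theory of Ingster and Suslina \cite{IS}. The statistic averages likelihood ratios over scales (cf. Walther \cite{Wal}). Lemma \ref{L1} below makes the two bounds agree. Write $\mu=\mu_k$ and $J(x)=x-\Gamma(x)$, and choose $A>0$ so that $a=A^2$ attains the minimum in (\ref{mu}).

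\subsection{Auxiliary lemmas}

For $h=\int e_u\,\nu(du)\in\cK_T$ put $\phi(u)=\langle h,e_u\rangle=\int\rho(u-v)\,\nu(dv)$. Then $\|h\|^2=\int\phi\,d\nu$.

\begin{lm}\label{L1}
We have $\int_{-\infty}^\infty(e^{A\phi(u)}-1)\,du\ge\mu A^2\|h\|^2$.
\end{lm}

\noindent{\bf Proof.} First we show that
\begin{equation}\label{key}
\sqrt{\rho(u+v)\rho(u-v)}\ge\rho(u)\rho(v).
\end{equation}
Let $y=\sinh^2(u/2)$, $z=\sinh^2(v/2)$ and $\tau\ge1$. The addition formulae give
\begin{align*}
\Big(1+\tau\sinh^2\frac{u+v}2\Big)\Big(1+\tau\sinh^2\frac{u-v}2\Big)&=1+2\tau(y+z)+4\tau yz+\tau^2(y-z)^2\\
&\le(1+\tau y+\tau z)^2\le(1+\tau y)^2(1+\tau z)^2.
\end{align*}
So (\ref{key}) holds for $\rho_\tau(u)=(1+\tau\sinh^2(u/2))^{-1/2}$. By (\ref{rho}), $\rho=E\rho_\tau$ for a random $\tau\ge1$, with $\tau=1$ if $k=\infty$. By the Cauchy-Schwarz inequality the left side of (\ref{key}) is at least $E\rho_\tau(u)\rho_\tau(v)$. Both factors are nonincreasing in $\tau$, so they are nonnegatively correlated, and (\ref{key}) follows.

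Let $c_j=\int\rho^j$ and $F(u)=\prod_{i=1}^j\rho(u-u_i)$. By (\ref{key}),
$$F(u_1+v)+F(u_1-v)\ge2\sqrt{F(u_1+v)F(u_1-v)}\ge2F(u_1)\rho^j(v).$$
Hence $\int F\ge c_jF(u_1)$. Integrating over $u_1,\dots,u_j$ with respect to $\nu$ gives $\int\phi^jdu\ge c_j\int\phi^{j-1}d\nu$. By (\ref{mu}), $\sum_{j\ge1}c_ja^j/j!\ge\mu a^2$ for all $a>0$. Therefore
$$\int(e^{A\phi}-1)\,du\ge\int\sum_{j\ge1}\frac{c_jA^j\phi^{j-1}}{j!}\,d\nu\ge\mu A^2\int\phi\,d\nu.\eqno\Box$$

We need a version with quadratic growth. Let $\psi_R$ satisfy $\psi_R''(z)=A^2\exp(A\min\{z,R\}-A^2/2)$, with $\psi_R$ and $\psi_R'$ vanishing at $-\infty$. For a standard normal $Z$ put $\Psi_R(y)=E\psi_R(Z+y)-E\psi_R(Z)$.

\begin{lm}\label{L2}
For each $\ep>0$ there is $R$ such that $\int\Psi_R(\phi(u))\,du\ge(1-\ep)\mu A^2\|h\|^2$ for all $T$ and $h\in\cK_T$.
\end{lm}

\noindent{\bf Proof.} Since $h$ and $\kappa$ are nonnegative and nonincreasing, $e^{-u/2}\phi(u)$ is nonincreasing and $e^{u/2}\phi(u)$ is nondecreasing. So on an interval $Q$ of length 1 the function $\phi$ varies by a factor less than 2. Also $\nu(Q)\le\phi(u)/\rho(1)$ for $u\in Q$.

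For $a>0$ let $\nu_1$ be the restriction of $\nu$ to $\{\phi\le a\}$, and let $h_1,\phi_1$ correspond to $\nu_1$. The above bounds give $\phi_1\le\min\{\phi,Ca\}$ and
$$\|h\|^2\le\|h_1\|^2+2\int_{\phi>a}\phi\,d\nu\le\|h_1\|^2+C\int_{\phi>a/2}\phi^2du.$$
As $R\to\infty$, $\Psi_R'(y)$ increases to $Ae^{Ay}$, uniformly on compact sets. As $y\to\infty$, $\Psi_R(y)/y^2\to\psi_R''(R)/2$. Given $\eta\in(0,1)$, we can thus choose $a$ so that $\Psi_R(y)\ge y^2/\eta$ for $y>a/2$ and all large $R$. Then we choose $R$ so large that also $\Psi_R(y)\ge(1-\eta)(e^{Ay}-1)$ on $[0,Ca]$. Lemma \ref{L1} applied to $h_1$ gives
$$\|h\|^2\le\left(\frac1{(1-\eta)\mu A^2}+C\eta\right)\int\Psi_R(\phi)\,du,$$
and it suffices to take $\eta$ small.\hfill$\Box$

\begin{lm}\label{L3}
Let $S$ be a $C^2$ function on a Euclidean space whose Hessian has operator norm at most $M$. Let $\xi$ be a standard normal vector and $h$ an independent signal in this space. Then
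$$ES(h+\xi)-ES(\xi)\le\sqrt{2D(h)\,{\rm Var}\,S(\xi)}+MD(h).$$
\end{lm}

\noindent{\bf Proof.} We use the drift representation of divergence (Duncan \cite{Dun}, Lehec \cite{Leh}). Let $Y_t=th+W_t$, $0\le t\le1$, with $W$ a Brownian motion in the given space, and let $v_t=E(h\,|\,Y_s,s\le t)$. Then $B_t=Y_t-\int_0^tv_sds$ is a Brownian motion and $D(h)=\frac12E\int_0^1\|v_t\|^2dt$. For $S_t(y)=ES(y+\sqrt{1-t}\,\xi)$ the It\^o formula gives
$$ES(Y_1)-ES(\xi)=E\int_0^1\langle\nabla S_t(Y_t),v_t\rangle dt,\qquad{\rm Var}\,S(\xi)=E\int_0^1\|\nabla S_t(B_t)\|^2dt.$$
Replacing $Y_t$ by $B_t$ changes the first expected integral by at most $\frac M2E(\int_0^1\|v_t\|dt)^2\le MD(h)$. Now apply the Cauchy-Schwarz inequality.\hfill$\Box$

\subsection{Upper bound for $J$}

Let $x\to0$ and $b=\lceil x^{-1/2}\rceil$. Let $U$ be uniform on $\{j/b:1\le j\le b^2\}$. Put $h=Ae_U$ with probability $q=2xb'/A^2$ and $h=0$ otherwise. Then $\|h\|_*^2=2xb'$ and $q\to0$. The likelihood ratio $\Lambda$ of the mixture is at least $1-q$. So, with $U'$ an independent copy of $U$,
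$$D(h)=E_0\chi(\Lambda)\le\frac{E_0(\Lambda-1)^2}{2(1-q)}=\frac{q^2E\big(e^{A^2\rho(U-U')}-1\big)}{2(1-q)}\le\frac{q^2\mu A^4}{2b}(1+o(1)).$$
Since $\ep_b=o(x)$, (\ref{sup}) and (a) give
\begin{equation}\label{up}
J(x)\le D(h)/b'+C\ep_bx\le2\mu x^2(1+o(1)).
\end{equation}

\subsection{Lower bound for $J$}

Fix $\ep\in(0,1)$ and take $R$ from Lemma \ref{L2}. For fixed $x$ and $T\to\infty$, by (a) and (b), there are signals $h\in\cK_T$ with $\|h\|_*^2=2xT$ and $D(h)=TJ(x)+o(T)$. Let $Q=[-\sqrt T,T+\sqrt T]$. Apply Lemma \ref{L3} to
$$S(y)=\delta\sum_{j:\,j\delta\in Q}\psi_R(\langle y,e_{j\delta}\rangle)$$
on the span of these $e_{j\delta}$ and the values of $h$. Its Hessian has norm at most $\psi_R''(R)\,\delta\sum_{j\in\mathbb Z}\rho(j\delta)$.

To bound the variance, let $(Z,Z_r)$ be a standard normal pair with correlation $r\ge0$. Since $0\le\psi_R'(z)\le Ae^{Az-A^2/2}$,
$${\rm Cov}(\psi_R(Z),\psi_R(Z_r))=\int_0^rE\psi_R'(Z)\psi_R'(Z_s)\,ds\le e^{A^2r}-1.$$
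Letting $\delta\to0$ we obtain, with $M=\psi_R''(R)\int\rho$,
$$E\int_Q\Psi_R(\phi)\,du\le\sqrt{2D(h)(T+2\sqrt T)\mu A^4}+MD(h).$$
We have $\Psi_R(y)\le C(y+y^2)$ for $y\ge0$. By (\ref{pt}) and the exponential decay of $\rho$, the expected integral over $Q^c$ tends to 0. Use Lemma \ref{L2}, divide by $T$ and let $T\to\infty$. This gives
$$2(1-\ep)\mu A^2x\le A^2\sqrt{2\mu J(x)}+MJ(x).$$
By (\ref{up}) the last term is $o(x)$ as $x\to0$. Hence $\liminf_{x\to0}J(x)/x^2\ge2\mu(1-\ep)^2$. As $\ep$ is arbitrary, this and (\ref{up}) prove Proposition \ref{P2}.\hfill$\Box$

\end{document}
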